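\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\ta}[1]{\langle #1\rangle}

\title{An Asymptotically Optimal Local Service Discipline for Systems with Redundancy and Exponential Replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{redundancy; scheduling; queueing theory; heavy traffic; decentralized control}

\begin{document}

\begin{abstract}
We study how much the service discipline can change the mean queue length in the redundancy-$d$ system with cancel-on-complete, i.i.d.\ exponential replicas and fixed $d\ge2$. The number of servers tends to infinity first, and the load $1-\eps$ then tends to one. In this regime First-Come-First-Served (FCFS) has a mean queue length of $\frac{d}{d-1}\ln(1/\eps)+O(1)$, and it was the best discipline in a recent numerical comparison.

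We construct a discipline in which each server sees only its own queue, and prove that its mean queue length is $\log_d(1/\eps)+O(\ln\ln(1/\eps))$. This improves on FCFS by a factor $d\ln d/(d-1)$. To first order no size-blind scheduler does better, even if it observes every queue. We also prove that FCFS is first-order optimal among monotone schedulers, for which an additional job never speeds up another job. This class contains Processor Sharing, Limited Processor Sharing and preemptive Last-Come-First-Served (LCFS). Finally, we find the exact large-system response time distribution of preemptive LCFS at every load below one. Its mean queue length is of order $\eps^{-1/d}$, so the ratio between two classical disciplines is unbounded.
\end{abstract}

\maketitle

\section{Introduction}

Sending a job to several servers and keeping the first answer is a common way to reduce latency \cite{dean}. The basic queueing model for this mechanism is redundancy-$d$. Every job places a replica at $d$ out of $n$ servers, chosen at random, and all its replicas disappear when one of them completes. With i.i.d.\ exponential replicas, parallel service wastes no capacity. A server then influences performance only through its choice of which job to serve, because this choice decides which other queues lose a replica.

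The model is well understood under First-Come-First-Served (\textbf{FCFS}). Gardner et al.~\cite{gardner} derived the mean response time from a product form, and Shneer and Stolyar \cite{shneer} proved that the workloads become independent as $n\to\infty$. At load $1-\eps$ the limiting mean grows like $\ln(1/\eps)$, as it does for many power-of-$d$ policies \cite{hellemans}. Processor Sharing (\textbf{PS}) is known to have the same stability region as FCFS \cite{stability}. Optimal schedulers are known when the server sets of the jobs are nested \cite{lrf,arv}, but this does not cover redundancy-$d$.

Gast and Van Houdt \cite{gvh} developed mean field and pair approximations for FCFS, PS, Limited Processor Sharing (\textbf{LPS}) and preemptive Last-Come-First-Served (\textbf{LCFS}). Among these four they found FCFS to be the best and LCFS the worst, with a gap that widens with the load and that they estimate at $25\%$ for load $0.95$. They also point to correlations between queues that share a job as a possible explanation. This raises the question that we study here: \textbf{how much can a server gain, or lose, through the order in which it serves its own queue?} Throughout, replicas are i.i.d.\ exponential, $d\ge2$ is fixed, and schedulers do not know replica sizes. In asymptotic statements $n\to\infty$ first and $\eps\to0$ afterwards.

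Our first contribution explains the numerical advantage of FCFS. The four disciplines above are \emph{monotone}: an additional job never speeds up another job. We prove that every monotone scheduler, even a centralized one, has a mean queue length of at least $(1-o(1))\frac{d}{d-1}\ln(1/\eps)$. This is the value attained by FCFS (Theorem~\ref{th:mono}).

Our second and main contribution is a non-monotone discipline that passes this barrier. Each server serves in FCFS order, except that it occasionally sets a replica aside in a reserve of bounded size. Servers share no random numbers, know nothing about the location of other replicas, and receive no messages other than the usual cancellations. We prove that the mean queue length is $\log_d(1/\eps)+O(\ln\ln(1/\eps))$ (Theorem~\ref{th:main}). An elementary argument shows that no scheduler can go below $\log_d(1/\eps)-3$. Hence \emph{information about the other queues has no first-order value}, and FCFS is asymptotically $39\%$ above the optimum when $d=2$.

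Our third contribution is an exact solution for LCFS. At every load below one, the limiting response time distribution is determined by a scalar Volterra equation. The mean queue length is of order $\eps^{-1/d}$ (Theorem~\ref{th:lcfs}), so the gap observed in \cite{gvh} grows without bound.

Several ideas come from earlier work. Logarithmic safety stocks are a classical way to prevent idleness in parallel server systems \cite{bell}. The difficulty here is that each stocked job is shared by $d$ servers that cannot coordinate. Leaving the jobs that no server has reached unrevealed is an idea from the analysis of FCFS systems \cite{visschers}. We also use two-sided exponential potentials, as in \cite{ptw}, and the correlation inequality of Harris \cite{harris}.

Section~\ref{sec:model} defines the model and gives two benchmarks. Section~\ref{sec:mono} treats monotone disciplines, Section~\ref{sec:res} the reserve discipline and Section~\ref{sec:lcfs} LCFS. Section~\ref{sec:compare} compares the results and Section~\ref{sec:concl} concludes.

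\section{Model}\label{sec:model}

\subsection{The redundancy-$d$ model}

There are $n\ge d$ servers of speed one. Jobs arrive as a Poisson process of rate $n\lambda$, where $\lambda=1-\eps\in(0,1)$. Each job places one replica at each server of a uniformly random set of $d$ distinct servers. Replica sizes are independent and exponential with mean one. A job leaves all its queues when one of its replicas completes.

A \emph{scheduler} divides the speed of each server among the replicas of that server. It may preempt, idle, randomize and use the whole past of the system, but it knows neither the sizes nor the future. A \emph{local discipline} is a scheduler in which each server uses only the history of its own queue and its own coin tosses.

The system starts empty. Let $N(t)$ be the number of jobs and $Q(t)$ the queue length of a uniformly chosen server. For a nonnegative process $X$ we write
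\[
\ta{X}=\limsup_{T\to\infty}\frac1T\int_0^T\E X(t)\,dt,
\qquad\text{and we set}\qquad \bar q_n=\ta{Q}=\frac dn\ta{N}.
\]
For a positive recurrent system, $\bar q_n$ is the stationary mean queue length and $\bar q_n/(d\lambda)$ is the mean response time.

\subsection{Two benchmarks}

Under FCFS the mean response time is $\sum_{i=d}^n\big(n\binom{n-1}{d-1}/\binom{i-1}{d-1}-n\lambda\big)^{-1}$, see \cite{gardner}. Therefore
\begin{equation}\label{eq:fcfs}
\lim_{n\to\infty}\bar q_n^{\,\mathrm{FCFS}}=d\lambda\int_0^1\frac{x^{d-1}}{1-\lambda x^{d-1}}\,dx=\frac d{d-1}\ln\frac1\eps+O(1).
\end{equation}
The second benchmark follows from a standard level-crossing argument.

\begin{proposition}\label{pr:lower}
For every scheduler, every $n$ and every $\lambda<1$, we have $\bar q_n\ge\log_d(1/\eps)-3$.
\end{proposition}

\begin{proof}
Assume that $\bar q_n<\infty$. Choose a server and a time in $[0,T]$ uniformly. Let $p_k$ be the probability that the queue length is $k$, and let $i_k$ be the expectation of the unused speed on this event. Counting completions gives $\sum_ki_k=\eps_T:=\eps+\E N(T)/(nT)$. Since $\bar q_n<\infty$, we have $\eps_T\to\eps$ along some sequence $T\to\infty$.

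A server's own completions take its queue from $k+1$ to $k$ at mean rate $p_{k+1}-i_{k+1}$. There are at most as many such steps as steps from $k$ to $k+1$. Hence
\begin{equation}\label{eq:cross}
p_0=i_0,\qquad p_{k+1}\le i_{k+1}+d\,p_k .
\end{equation}
It follows that $p_0+\dots+p_k\le\eps_T(1+\dots+d^k)\le2\eps_Td^k$. With $J=\lfloor\log_d(1/\eps)\rfloor$ we get $\sum_kkp_k\ge\sum_{k<J}(1-2\eps_Td^k)\ge J-2\eps_T/\eps$. Let $T\to\infty$ along the sequence.
\end{proof}

\section{Monotone service disciplines}\label{sec:mono}

Identify a job with its arrival time and its set of servers, and let $\omega$ be the set of jobs present. We call a scheduler \emph{monotone} if the total speed given to a job $j$ at time $t$ is a function $\mu_j(\omega,t)$, and
\[
\mu_j(\omega,t)\ge\mu_j(\omega',t)\qquad\text{whenever } j\in\omega\subset\omega'.
\]
FCFS, PS, LPS and preemptive LCFS are monotone. So is any preemptive priority rule that ranks jobs by their age and their set of servers.

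\begin{theorem}\label{th:mono}
Let $L=\ln(1/\eps)>1$. For every $n$ and every monotone scheduler,
\[
\bar q_n\ge\frac d{d-1}\,(L-\ln L-1).
\]
\end{theorem}

\begin{proof}
Two copies of the system with $\omega\subset\omega'$ can be coupled so that the inclusion persists. Give them the same arrivals. Remove $j\in\omega$ from both at rate $\mu_j(\omega',t)$, and from $\omega$ alone at rate $\mu_j(\omega,t)-\mu_j(\omega',t)$. Consequently, if $f$ is bounded and decreasing under inclusion, so is $\omega\mapsto\E[f(\omega_t)\mid\omega_s=\omega]$.

We now follow the argument behind Harris' inequality \cite{harris}. Take two such functions $f$ and $g$. The martingales $\E[f(\omega_t)\mid\omega_s]$ and $\E[g(\omega_t)\mid\omega_s]$, $s\le t$, are purely discontinuous and start at constants. Each transition adds one job or removes one job, so they always jump in the same direction. Their covariance is the expected sum of the products of their jumps. Hence $\operatorname{Cov}(f(\omega_t),g(\omega_t))\ge0$.

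Fix $z\in(0,1)$ and a server $v$. Cut $[0,t]$ into $r$ equal intervals, and let $Q_{v,i}$ count the jobs at $v$ at time $t$ that arrived in the $i$-th interval. Products of the functions $z^{Q_{v,i}}$ are decreasing, and $\E Q_{v,i}\le dt/r$. Thus, for large $r$,
\[
\E z^{Q_v(t)}\ge\prod_i\E z^{Q_{v,i}}\ge\prod_i\big(1-(1-z)\E Q_{v,i}\big)\xrightarrow[r\to\infty]{}e^{-(1-z)\E Q_v(t)}.
\]
Assume $\bar q_n<\infty$, average over $v$ and $t\le T$, and apply Jensen's inequality. For $z<1/d$, together with \eqref{eq:cross}, this gives
\begin{equation}\label{eq:gf}
\exp\Big(-(1-z)\sum_kkp_k\Big)\le\sum_kp_kz^k\le\frac{\eps_T}{1-dz}.
\end{equation}
The choice $z=(1-1/L)/d$ yields $\bar q_n\ge d(L-\ln L)/(d-1+1/L)$, which implies the claim.
\end{proof}

\section{RED-RES: an asymptotically optimal local discipline}\label{sec:res}

\subsection{The reserve discipline}

The second inequality in \eqref{eq:gf} says, roughly, that every scheduler must make $\E d^{-Q}$ as small as $\eps$. A Poisson queue length needs a mean of $\frac d{d-1}\ln(1/\eps)$ to do so, while a constant one needs only $\log_d(1/\eps)$. We therefore look for a discipline under which most of each queue has an almost constant size. Set
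\[
K=\big\lceil\log_d\tfrac1\eps+10d\log_d\log_d\tfrac1\eps\big\rceil,\qquad
\theta=K^{-2},\qquad\delta=\theta^4,\qquad\gamma=\delta^d\theta^{d-1},\qquad\kappa=\gamma\theta .
\]
Under the discipline \textbf{RES}, each server splits its queue into a \emph{line} and a \emph{reserve}.
\begin{enumerate}
\item For each arriving replica the server tosses a coin that shows heads with probability $\delta$. On heads, the replica joins the reserve if the reserve holds fewer than $K$ replicas. In all other cases it joins the line.
\item Each replica in the reserve is served at speed $\kappa$.
\item The remaining speed goes to the oldest replica in the line. If the line is empty, this speed is shared equally by the reserve.
\end{enumerate}
This discipline is local and work-conserving.

\begin{theorem}\label{th:main}
For every $d\ge2$ there are $C<\infty$ and $\eps_0>0$ such that the following holds for $\eps<\eps_0$. The system under RES is positive recurrent for all large $n$, and
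\[
\limsup_{n\to\infty}\bar q_n^{\,\mathrm{RES}}\le\log_d\frac1\eps+C\ln\ln\frac1\eps .
\]
\end{theorem}

We call a job \emph{safe} if all its replicas are in reserves, \emph{ordinary} if none is, and \emph{mixed} otherwise. A replica of a mixed job that is in a line is an \emph{obstacle}. A server is \emph{open} if its reserve is not full.

The mechanism is as follows. A mixed job soon leaves through a line, so a job stays for long only if all its servers had room for it. The slow service in rule (2) keeps a fraction of at least $\theta$ of the servers open. An open server then gains safe jobs at rate at least $\gamma$, while rule (2) removes them at rate at most $dK\kappa=d\gamma/K$. Reserves are thus almost full whenever the lines are long enough to protect them, and a length of order $\ln K$ suffices for this.

In the rest of this section $\eps$ is small in terms of $d$, and $n$ is large in terms of $\eps$. Constants $C$ depend only on $d$. Constants $C_\eps$ may also depend on $\eps$, but not on $n$. We write $\avg$ for the average over the servers.

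\subsection{The lag model}

\subsubsection{Lags and hidden jobs}
We generate completions with Poisson clocks. Each replica in a reserve has a \emph{slow clock} of rate $\kappa$ that completes its job. Server $v$ \emph{ticks} at rate $r_v=1-\kappa\cdot(\text{size of its reserve})$. A tick completes the oldest job in the line. If the line is empty, it completes a uniformly chosen job of the reserve, if there is one. Put $\xi=\theta^3$, so that $r_v\ge1-\xi$ and $\lambda(1-\delta)^d\ge1-\xi$.

The \emph{lag} $a_v$ starts at $0$ and grows at unit rate. At a tick of $v$ it is reset to the age of the job completed from the line, or to $0$ if the line is empty. No replica in the line of $v$ is older than $a_v$.

Let $\mathcal F_t$ record the clocks, the completed jobs, and the arrivals and placements of safe and mixed jobs up to time $t$. It determines the lags, the reserves and the obstacles. The ordinary jobs that are still present are hidden. For a set $I$ of $d$ servers, let $\lambda_I(s)=\lambda(1-\delta)^{k}$, where $k$ is the number of open servers in $I$ at time $s$.

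\begin{lemma}\label{le:hidden}
Given $\mathcal F_t$, the ages and server sets of the ordinary jobs present form a Poisson process on $\{(y,I):0\le y<\min_{v\in I}a_v\}$ with intensity $n\lambda_I(t-y)/\binom nd$.
\end{lemma}

\begin{proof}
Ordinary jobs with set $I$ arrive at the $\mathcal F$-predictable rate $n\lambda_I/\binom nd$. They affect the recorded events only when a tick finds them. A tick of $v$ searches the unexplored region with $I\ni v$ in order of decreasing age. It stops at the first point, at the age of the oldest obstacle, or at age $0$. By the strong Markov property, the points in the region that remains unexplored are still Poisson with the same intensity. That region is the one given by the new lags. The claim follows by induction over the recorded events.
\end{proof}

In Lemmas~\ref{le:head}, \ref{le:theta} and \ref{le:phi}, and in the formulas below, expectations are conditional on $\mathcal F_t$. Let $A=\min_{v\in I}a_v$ for a uniformly random $d$-set $I$, and define
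\[
\bar A=\E A,\qquad F(y)=\avg 1[a_v>y],\qquad S(y)=\Prob(A>y)\le F(y)^d,\qquad\nu(y)=\frac{dS(y)}{F(y)},
\]
with $0/0=0$. By Lemma~\ref{le:hidden}, the ages of the ordinary jobs at $v$ are Poisson on $[0,a_v)$ with an intensity $\nu_v$ that satisfies $(1-\xi)\nu\le\nu_v\le\nu$.

\subsubsection{Rates}
Let $O_v$ be the number of obstacles at $v$, and put $\bar O=\avg O_v$. Let $o_v$ be the age of the oldest obstacle and $h_v$ the age of the oldest ordinary job at $v$, each taken to be $0$ if there is none. A tick of $v$ moves its lag to $a_v'=\max(h_v,o_v)$. This lowers $S(y)$ by $\nu(y)/n$ for $y\in[a_v',a_v)$. For $f\ge0$,
\begin{equation}\label{eq:scan}
\E\int_{a_v'}^{a_v}f\nu_v\,dy=\E[f(h_v);h_v>o_v],\qquad
\E\Big(\int_{a_v'}^{a_v}f\nu_v\,dy\Big)^2\le4\,\E f(h_v)^2 .
\end{equation}
Indeed, let $E$ be exponential with mean one and $\Psi(t)=\int_0^t\psi$. Then $\E\Psi(E)=\E\psi(E)$ and $\E\Psi(E)^2=2\E[\Psi(E)\psi(E)]$. A change of time and the Cauchy--Schwarz inequality give \eqref{eq:scan}.

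We write $\LL$ for the drift of an $\mathcal F$-adapted functional. Let $m=\E[N(t)\mid\mathcal F_t]/n$, and let $x$ be the conditional expectation of the fraction of empty servers. Work conservation and Lemma~\ref{le:hidden} give
\begin{equation}\label{eq:m}
\LL m=x-\eps,\qquad(1-\xi)\bar A\le m\le\bar A+\min(K,\,K/d+\bar O).
\end{equation}
Recorded events have total rate at most $2n$, and the size of a jump of $m$ is stochastically at most $(E+1)/n$.

\subsubsection{A drift criterion}
Up to time $t$ the lags are at most $t$ and all counts are dominated by Poisson variables. Hence Dynkin's formula applies to every functional used below. In particular, if $V,f,g\ge0$ and $\LL V\le-f+g$, then $\ta f\le\ta g$. We say that an event $G$ holds \emph{with high probability} (w.h.p.) if $\ta{1[G^c]}\to0$ as $n\to\infty$ with $\eps$ fixed.

\begin{lemma}\label{le:drift}
Let $V\ge0$, and let each jump of $V$ be bounded from above by a random variable $\Delta$. Let $\LL^+V$ be the drift computed with $\Delta$ in place of the true jump. Let $\Gamma$ be the sum over all events of the rate times $\E\Delta^2$. Suppose that $\LL^+V\le C_1$ always, and that $\LL^+V\le-c_1$ on $G\cap\{V>v_0\}$. Here $G$ holds w.h.p., and $c_1,C_1>0$ and $v_0$ do not depend on $n$. Then for all $u>0$,
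\[
\limsup_n\ta{1[V\ge v_0+u]}\le\frac{\limsup_n\ta\Gamma}{2c_1u}.
\]
\end{lemma}

\begin{proof}
Let $f$ vanish below $v_0$ and have derivative $\min((v-v_0)/u,1)$ above $v_0$. It is nondecreasing and $f''\le1/u$. Hence
\[
\LL f(V)\le f'(V)\LL^+V+\frac{\Gamma}{2u}\le-c_11[V\ge v_0+u]+(c_1+C_1)1[G^c]+\frac{\Gamma}{2u}.\qedhere
\]
\end{proof}

\subsection{The lags stay together}

RES is not monotone, so comparison arguments of the kind used in \cite{shneer} are not available. We use a potential instead. Put $s_0=(40d)^{-d}$ and $\alpha=s_0/4000$. For $b>0$ define
\begin{gather*}
M=\E e^{-bA},\qquad P_0=\E e^{bA},\qquad X_v=e^{ba_v}\big(e^{10bO_v}-1+\alpha\big),\qquad P_1=\avg X_v,\\
P=P_0+P_1,\qquad\Theta=PM,\qquad B=\avg\big(e^{10b\min(O_v,1/\kappa)}-1\big).
\end{gather*}
We add a superscript $(b)$ when the exponent must be shown. The quantity $\Theta\ge P_0M\ge1$ measures the spread of the lags. The term $P_1$ pays for the ticks that are spent on obstacles. By Jensen's inequality,
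\begin{equation}\label{eq:jensen}
\avg e^{-ba_v}\le M\le\Theta e^{-b\bar A},\qquad \alpha\avg e^{ba_v}\le P\le\Theta e^{b\bar A}.
\end{equation}

\subsubsection{The oldest ordinary job}

\begin{lemma}\label{le:head}
Let $0<b<1$. There are $g_+,g_-\in[0,1]$, with $g_++g_-\ge1/4$ whenever $P_0M\ge4$, such that
\[
\avg\E e^{bh_v}\ge\frac{1+g_+/2}{1+b}P_0,\qquad\avg\E e^{-bh_v}\le\frac{1-g_-/2}{1-b}M .
\]
\end{lemma}

\begin{proof}
Let $A_1,A_2$ be independent copies of $A$. Let $A^*$ equal $A_1$ or $\max(A_1,A_2)$ with probability $1/2$ each. Its tail is $S^*=S(3-S)/2$. Put $\hat\nu=3S/(2F)\le(1-\xi)\nu$. Since $S\le F^2$ and $F(3-F^2)\le2$, we have $S^*\le\min(1,\hat\nu)F$.

We claim that $h_v$, for a uniformly chosen $v$, stochastically dominates $A^*-E$, with $E$ independent of $A^*$. For $y\ge0$ let
\[
f_1(y)=\avg\Big(1[a_v>y]\big(1-e^{-\int_y^{a_v}\hat\nu}\big)\Big)\le\avg\Prob(h_v>y),\qquad f_2(y)=\Prob(A^*-E>y).
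\]
Then $f_1'=-\hat\nu(F-f_1)$ and $f_2'=-(S^*-f_2)$ almost everywhere, and $0\le f_2\le S^*\le F$. Moreover
\[
S^*-f_2\le\min(1,\hat\nu)(F-f_2)\le\hat\nu(F-f_2).
\]
Thus $(f_1-f_2)'\le\hat\nu(f_1-f_2)$. So $(f_1-f_2)(y)\exp(-\int_0^y\hat\nu)$ is nonincreasing, and it vanishes for large $y$. Hence $f_1\ge f_2$, which proves the claim.

Set $g_\pm=\E|e^{\pm bA_1}-e^{\pm bA_2}|/(2\E e^{\pm bA})$. Then $\E e^{\pm bA^*}=(1\pm g_\pm/2)\E e^{\pm bA}$, and the two bounds follow. Let $a$ be a median of $A$. A median minimizes the mean absolute deviation, so $2g_+\ge1-e^{ba}/P_0$ and $2g_-\ge1-e^{-ba}/M$. The two ratios have product $1/(P_0M)$. If $P_0M\ge4$, one of them is at most $1/2$.
\end{proof}

An empty server has $h_v=0$. For $b\le1/2$ the lemma therefore gives
\begin{equation}\label{eq:x}
x\le2M\le2\Theta e^{-b\bar A}.
\end{equation}

\subsubsection{Drift of the spread}

\begin{lemma}\label{le:theta}
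Let $0<b\le1/100$. The jumps of $\ln\Theta$ have upper bounds $\Delta$ for which:
\begin{enumerate}
\item[(a)] $\LL\Theta/\Theta\le\LL^+\ln\Theta\le3b$ always;
\item[(b)] $\LL^+\ln\Theta\le-b/20$ if $\Theta\ge8$ and $B\le\alpha$;
\item[(c)] $\Gamma\le C\min(1,\Theta^{(2b)}/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Among the jumps of $X_v$ we retain those caused by ticks of $v$ and by arrivals of obstacles. If $O_v\ge1/\kappa$, we also select $\lceil1/\kappa\rceil$ obstacles at $v$, and retain the jumps caused by one slow clock of each of their jobs. All other jumps of $X_v$ are negative and are discarded. Let $\Delta P$ and $\LL^+P$ be the resulting jump and drift of $P$, and take $\Delta=\Delta P/P+\Delta M/M$. The quantity $M$ jumps only at ticks, where it rises and $P$ falls. This gives the first inequality in (a).

Between events $P$ grows and $M$ decays at relative rate $b$. Obstacles arrive at $v$ at rate at most $d^2\delta$, and each raises $X_v$ by at most $11bX_v/\alpha$. Their contribution to the drift is at most $bX_v$.

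Consider a tick of $v$, and let $H_v$ be the event that its line is not empty. By \eqref{eq:scan}, $P_0$ falls on average by at least $\frac bn\E[e^{bh_v};h_v>o_v]$, and $M$ rises on average by at most $\frac b{n(1-\xi)}\E[e^{-bh_v};H_v]$. With Lemma~\ref{le:head}, this proves the second inequality in (a).

For (b), note that $1-e^{-10b}\ge9b$. If the tick serves an obstacle, $X_v$ therefore falls by at least
\[
9b\,e^{ba_v+10bO_v}\ge be^{bh_v}+8bX_v .
\]
If it does not, and $h_v\le a_v-10$, then $X_v$ falls by at least $9bX_v$. Altogether a tick of $v$ lowers $nP$ on average by at least
\[
b\,\E[e^{bh_v};H_v]+8bX_v\,\Prob(h_v\le a_v-10).
\]
Let $y^*=\inf\{y\ge0:F(y)\le1/(20d)\}$. Above $y^*$ we have $\nu\le1/20$. Below $y^*$ we have $S\ge s_0$, so $e^{by^*}\le P_0/s_0$. If $a_v\ge y^*+10$, the last probability is at least $e^{-1/2}$, and the second term contributes a drift of at most $-4bX_v$. If $O_v\ge1/\kappa$, the retained slow clocks do the same. When $B\le\alpha$, the remaining servers contribute at most $e^{b(y^*+10)}(B+\alpha)\le P_0/1000$ to $P_1$. Hence
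\[
\frac{\LL^+\ln\Theta}b\le\frac{1.004P_0-2P_1}P-1+\avg\Big(r_v\,\E\Big[\frac{e^{-bh_v}}{(1-\xi)M}-\frac{e^{bh_v}}P;H_v\Big]\Big).
\]
Outside $H_v$ we have $h_v=0$, and the integrand is nonnegative because $M\le1\le P$. We may thus drop the restriction to $H_v$. Lemma~\ref{le:head} and $1-\xi\le r_v\le1$ then give
\[
\frac{\LL^+\ln\Theta}b\le\frac{P_0}P(0.015-0.49g_+)-\frac{2P_1}P+0.012-\frac{g_-}2
\le0.03-\max\Big(0.49(g_++g_-),\frac{2P_1}P\Big).
\]
If $\Theta\ge8$, then $P_1\ge P/2$ or $P_0M\ge4$. In both cases (b) follows.

For (c), the retained jumps of $X_v$ have rate at most $C$ and size at most $CX_v$, and an event affects at most $d$ of the $X_v$. For $P_0$ and $M$ we use the second part of \eqref{eq:scan}, the bound $e^{bh_v}\le X_v/\alpha$, and Lemma~\ref{le:head} with exponent $2b$. This gives
\[
\Gamma\le\frac Cn\Big(\frac{\avg X_v^2}{P^2}+\frac{M^{(2b)}}{M^2}\Big).
\]
The first ratio is at most $n$. So is the second, because $M\ge\frac dn\max_ve^{-ba_v}$. Both are also at most $C\Theta^{(2b)}$, because $\avg X_v^2\le P^{(2b)}/\alpha$, $P^{-2}\le M^2\le M^{(2b)}$ and $M^{-2}\le P_0^2\le P^{(2b)}$.
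\end{proof}

\subsubsection{Raising the exponent}
The condition $B\le\alpha$ holds automatically when $b$ is very small. This gives a crude bound on the lags. Bounded lags leave few obstacles, which allows a larger $b$, and we repeat.

\begin{lemma}\label{le:boot}
We have $\ta{m^2}\le C_\eps$. Moreover, for $b=1/200$, w.h.p.
\[
\Theta\le9,\qquad P\le e^{CK},\qquad\bar O\le CK\theta^2 .
\]
\end{lemma}

\begin{proof}
If $b$ is so small that $e^{10b/\kappa}-1\le\alpha$, then $B^{(b)}\le\alpha$ always. For such a $b$, Lemma~\ref{le:theta} gives $\LL\Theta\le-b\Theta/20+Cb$, so $\ta\Theta\le C$. By \eqref{eq:m} and \eqref{eq:x} we have $m^2x\le C_\eps\Theta$. Thus
\[
\LL m^3\le3m^2(x-\eps)+C(m+1)/n\le-\eps m^2+C_\eps\Theta,
\]
which proves the first claim.

Call a job \emph{marked} if at least one of its $d$ coins shows heads. Let $D_v$ be the supremum over $y\ge0$ of the number of marked arrivals at $v$ in the last $y$ time units, minus $\theta^2y$. Every obstacle is marked and is not older than the lag, so
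\begin{equation}\label{eq:O}
O_v\le\theta^2a_v+D_v .
\end{equation}
Extend the arrivals to negative times, which only increases $D_v$. Then $D_v$ is the stationary workload of an M/D/1 queue with unit jobs and load at most $d^2\theta^2$. The Pollaczek--Khinchine formula gives $\E e^{2D_v}\le1+C\theta^2$. Two servers share arrivals at rate $O(1/n)$. Deleting these arrivals makes their workloads independent and, by the same formula, changes $e^{D_v}$ by $o(1)$ in $L^2$. Chebyshev's inequality now gives $\avg e^{D_v}\le1+C\theta^2$ w.h.p.

Let $b\le1/200$ and suppose that $B^{(2b)}\le\alpha$ w.h.p. We show that $B^{(4b)}\le\alpha$ w.h.p.
\begin{enumerate}
\item Apply Lemma~\ref{le:drift} to $\ln\Theta^{(2b)}$, with $\Gamma\le C$ and $u$ arbitrarily large. This shows that $\ta{\min(1,\Theta^{(2b)}/n)}\to0$.
\item Apply it to $\ln\Theta^{(b)}$, for which now $\ta\Gamma\to0$. This shows that $\Theta^{(b)}\le9$ w.h.p.
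\item If $\Theta^{(b)}\le9$ and $m>K+b^{-1}\ln(36/\eps)$, then $\LL m\le-\eps/2$ by \eqref{eq:m} and \eqref{eq:x}. Applying Lemma~\ref{le:drift} to $m$ gives $b\bar A\le CK$ w.h.p. By \eqref{eq:jensen}, $P^{(b)}$ and $\avg e^{ba_v}$ are at most $e^{CK}$ w.h.p. Here $C$ does not depend on $b$.
\item By \eqref{eq:O} and the inequalities of Cauchy--Schwarz and Jensen, w.h.p.
\[
1+B^{(4b)}\le\big(\avg e^{ba_v}\big)^{40\theta^2}\big(\avg e^{D_v}\big)^{1/2}\le e^{CK\theta^2}\le1+\alpha .
\]
\end{enumerate}
Start from $b=2^{-i}/200$, with $i$ so large that the hypothesis always holds, and double $b$ a total of $i$ times. The number $i$ does not depend on $n$. Steps (2) and (3) for $b=1/200$ give the bounds on $\Theta$ and $P$. They also give $\avg a_v\le CK$, so \eqref{eq:O} gives the bound on $\bar O$.
\end{proof}

\subsection{The reserves stay full}

From now on $b=1/200$.

\subsubsection{Open and exceptional servers}
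Call a server \emph{exceptional} if its reserve holds a mixed job of age at least $K^2$, or two safe jobs that also share another server. Let $G$ be the event that
\begin{itemize}
\item $\Theta\le9$ and $\bar O\le1$;
\item a fraction of at least $3\theta$ of the servers is open;
\item a fraction of at most $d^{-2K}$ of the servers is exceptional.
\end{itemize}

\begin{lemma}\label{le:good}
The event $G$ holds w.h.p.
\end{lemma}

\begin{proof}
The first property follows from Lemma~\ref{le:boot}. Let $g$ be the fraction of servers with fewer than $K$ safe jobs. Safe jobs arrive at rate at most $n\delta^dg^d$, and each lowers $g$ by at most $d/n$. A server with $K$ safe jobs loses one at rate at least $K\kappa$. As $\kappa=\delta^d\theta^d$, for $g\le5\theta$ we get
\[
\LL g\ge(1-g)K\kappa-d\delta^dg^d\ge\kappa(K/2-d\,5^d)\ge\kappa .
\]
Lemma~\ref{le:drift}, applied to $1-g$ with $\Gamma\le C/n$, gives $g\ge4\theta$ w.h.p. The fraction of servers with a mixed job in their reserve is at most $d\bar O$, which is at most $\theta$ w.h.p. This proves the second property.

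A mixed job of age at least $K^2$ has an obstacle at a server with $a_v\ge K^2$. Since $X_v\ge10bO_ve^{ba_v}$, the fraction of servers holding such a job is at most $Ce^{-bK^2}P$. This is at most $d^{-2K}/2$ w.h.p. Finally, pairs of safe jobs that share two servers are created at total rate at most $CK$, and each pair disappears at rate at least $\kappa$. Their expected number is thus at most $C_\eps$, and the third property follows.
\end{proof}

\subsubsection{A potential for emptiness}
Put
\[
\mu=d-\frac1K,\qquad z=d-\frac2K,\qquad s=\mu\Big(1-\frac1z\Big),\qquad\eta=\gamma\theta^2,\qquad\ell=\frac1b\ln\frac1\eta\le C\ln K .
\]
Fix a server $v$. For a safe job $j$ at $v$, let $Y_j$ be the sum of $e^{-ba_w}$ over the other servers $w$ of $j$. Define
\[
\rho(Y)=\min\Big(1,\frac1z+Y\Big)+\frac YK .
\]
This function is concave, with slopes between $1/K$ and $2$, and $\rho(Y)\ge1$ for $Y\ge1$. Let
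\[
\phi_v=\big(\theta+e^{-sa_v}\big)\prod_{j\text{ safe}}\rho(Y_j)\prod_{j\text{ mixed}}e^{\gamma(K^2-\mathrm{age}_j)^+},\qquad\Phi=\avg\phi_v,
\]
where both products run over the reserve of $v$. A safe job normally contributes a factor close to $1/d$. It loses this discount when another of its servers has a small lag and may be about to serve it. Since $1/z\le\rho(Y_j)\le1+d/K$, we have $\phi_v\le C$.

Between events $\phi_v$ decreases. It can rise only at an arrival at $v$, at a slow clock of one of its safe jobs, or at a tick of $v$ or of another server of such a job. Hence
\begin{equation}\label{eq:crude}
\LL\phi_v\le CK\qquad\text{always.}
\end{equation}

\begin{lemma}\label{le:phi}
On $G\cap\{\bar A\ge2\ell\}$ we have $x\le\min(\gamma,\Phi)$ and $\LL\Phi\le-\gamma\Phi/5+Cd^{-K}$.
\end{lemma}

\begin{proof}
By \eqref{eq:jensen}, $M\le9\eta^2$, so $1-S(\ell)\le e^{b\ell}M\le9\eta$. For any server $w$ put $\hat a_w=\min(a_w,\ell)$. On $[0,\hat a_w)$ we have $\nu_w\ge(1-\xi)dS(\ell)\ge\mu$. A tick of $w$ can thus be coupled with an exponential variable $E_\mu$ of rate $\mu$ so that
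\begin{equation}\label{eq:couple}
a_w'\ge(\hat a_w-E_\mu)^+,\quad\text{and the line is empty only if }E_\mu\ge\hat a_w .
\end{equation}
Note that $b\le s\le\mu$. A server with an empty reserve is therefore empty with probability at most $e^{-\mu\hat a_v}\le e^{-sa_v}+\eta\le\phi_v$. So $x\le\Phi$. Also $x\le2M\le\gamma$ by \eqref{eq:x}.

Now fix a server $v$ that is not exceptional. We list the contributions to $\LL\phi_v/\phi_v$. The departure of a mixed job never raises $\phi_v$, so we ignore it.

\emph{(1) The lag and the ticks of $v$.} A tick that finds the line empty may remove a safe job, which multiplies $\phi_v$ by at most $z$. Since $\E e^{sE_\mu}=z$, lack of memory gives
\[
\E\big[e^{-s(\hat a_v-E_\mu)};E_\mu<\hat a_v\big]+z\,\Prob(E_\mu\ge\hat a_v)=ze^{-s\hat a_v}.
\]
Charge the factor $z$ to the term $\theta+e^{-sa_v}$. By \eqref{eq:couple}, the drift of this term is then at most
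\[
-(s+1)e^{-sa_v}+z(1+\theta)e^{-s\hat a_v}\le(z-1-s+z\theta)e^{-sa_v}+2d\eta\le2d\eta,
\]
because $z-1-s=-(z-1)/(zK)\le-1/(3K)$. The contribution is at most $2d\eta/\theta=2d\gamma\theta$.

\emph{(2) The lags and the ticks of the other servers of the safe jobs.} Each such server $w$ belongs to exactly one safe job $j$ of $v$. A tick of $w$ removes $j$ only if it sets $a_w$ to $0$. In that case the updated factor $\rho(Y_j)$ is at least one, so the removal causes no further increase. By \eqref{eq:couple}, the drift of $e^{-ba_w}$ is at most
\[
-(b+1)e^{-ba_w}+\frac\mu{\mu-b}\big(e^{-ba_w}+\eta\big)\le-\frac b3e^{-ba_w}+2\eta .
\]
By concavity of $\rho$, the total contribution is at most $-\frac b{6K}\sum_jY_j+CK\eta$.

\emph{(3) Slow clocks.} They remove a safe job of $v$ at rate at most $dK\kappa$. The contribution is at most $zdK\kappa\le C\gamma/K$.

\emph{(4) Mixed jobs.} They enter the reserve at rate at most $d\delta$, which contributes at most $C\delta\gamma K^2\le C\gamma/K$. Each mixed job already in the reserve contributes $-\gamma$ as it ages.

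\emph{(5) Arrivals of safe jobs.} Call $w$ \emph{short} if $e^{-ba_w}>\theta$. The fraction of short servers is at most $M/\theta\le\eta$. A new safe job at most doubles $\phi_v$, so those for which another server is short contribute at most $C\eta$. Any other new safe job multiplies $\phi_v$ by at most $1/z+2d\theta\le3/4$. A fraction of at least $2\theta$ of the servers is open and not short. If $v$ is open, these other safe jobs therefore arrive at rate at least $\delta^d\theta^{d-1}=\gamma$, and they contribute at most $-\gamma/4$.

The positive contributions add up to at most $C\gamma/K$. There is a contribution of at most $-\gamma/4$ if $v$ is open, if its reserve holds a mixed job, or if $\sum_jY_j\ge1$. In these cases $\LL\phi_v\le-\gamma\phi_v/5$. In the remaining case $v$ has $K$ safe jobs and $\sum_jY_j<1$. Since $\rho(Y)\le z^{-1}e^{2zY}$, we then have $\phi_v\le Cz^{-K}\le Cd^{-K}$. In all cases
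\[
\LL\phi_v\le-\gamma\phi_v/5+Cd^{-K}.
\]
By \eqref{eq:crude}, the exceptional servers add at most $CKd^{-2K}$ when we average over $v$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Let $V=m+10\ln(1+\Phi/\gamma)$. Then $m\le V\le m+C_0\ln K$ for a constant $C_0$ that depends only on $d$. Put
\[
v_0=K/d+1+2\ell+C_0\ln K .
\]
On $G\cap\{V>v_0\}$, \eqref{eq:m} gives $\bar A\ge2\ell$. Lemma~\ref{le:phi} and the concavity of the logarithm then yield
\[
\LL V\le x-\eps-\frac{2\gamma\Phi}{\gamma+\Phi}+\frac{Cd^{-K}}\gamma\le-\eps+Cd^{-K}K^{10d-2}\le-\frac\eps2 .
\]
The second step uses $2\gamma\Phi/(\gamma+\Phi)\ge\min(\gamma,\Phi)\ge x$, and the third uses the choice of $K$.

By \eqref{eq:crude}, $\LL V\le C_\eps$ always. An event changes at most $CK$ of the $\phi_v$, so $\Gamma\le C_\eps/n$. Lemmas~\ref{le:drift} and \ref{le:good} show that $m\le V\le v_0+1$ w.h.p. Since $\ta{m^2}\le C_\eps$, the Cauchy--Schwarz inequality gives $\limsup_n\ta m\le v_0+1$. Hence
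\[
\limsup_n\bar q_n=d\limsup_n\ta m\le K+C\ln K\le\log_d\frac1\eps+C\ln\ln\frac1\eps .
\]

Finally, the list of jobs in order of arrival, with their servers and placements, is a countable Markov chain. The empty state can be reached from every state, and each value of $N$ corresponds to finitely many states. Therefore $\ta N<\infty$ implies positive recurrence. \qed

\section{Last-Come-First-Served}\label{sec:lcfs}

Under preemptive LCFS each server works on its youngest replica. We write $*$ for convolution on $[0,\infty)$.

\begin{theorem}\label{th:lcfs}
Let $d\ge2$ and $0<\lambda<1$. The equation
\begin{equation}\label{eq:volterra}
u+u*(\eps+\lambda u^d)=1
\end{equation}
has a unique continuous solution $u:[0,\infty)\to[0,1]$. Under preemptive LCFS, the response time $T_n$ of a job satisfies $\E T_n\le1/\eps$ for every $n$, and $\Prob(T_n>t)\to u(t)^d$ as $n\to\infty$. Moreover $\bar q_n\to\bar q^{\,\mathrm{LCFS}}=d\lambda\int_0^\infty u^d\,dt$, and
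\[
\frac d2\Big(\frac\lambda\eps\Big)^{1/d}-d\;\le\;\bar q^{\,\mathrm{LCFS}}\;\le\;d(d+2)\,\eps^{-1/d}.
\]
\end{theorem}

\begin{proof}
\emph{An exact equation for finite $n$.} Let each server tick at rate one. A tick completes the youngest job of the server, and is \emph{wasted} if the server is empty. Older jobs have no effect on younger ones. Hence the jobs that arrive after time $s$ form a copy of the system started empty at time $s$. A job that arrives at time $s$ leaves at the first tick of one of its servers that is wasted in this copy.

Let $\sigma_v$ be the first wasted tick of $v$ in the system started empty at time $0$. Put $u_n(t)=\Prob(\sigma_1>t)$. Then $S_n(t):=\Prob(T_n>t)=\Prob(\sigma_1>t,\dots,\sigma_d>t)$. Let $p_n(t)$ be the probability that server $1$ is empty at time $t$. We have both $\E N(t)=n\lambda\int_0^tS_n$ and $\frac d{dt}\E N(t)=n(\lambda-1+p_n(t))$. Therefore $p_n=\eps+\lambda S_n$.

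Wasted ticks of server $1$ occur at mean rate $p_n(s)$. After one at time $s$, the server holds only jobs that arrived after $s$. It therefore has no further wasted tick up to time $t$ with probability $u_n(t-s)$. Decomposing on the last wasted tick before $t$ gives
\begin{equation}\label{eq:finite}
1-u_n=u_n*(\eps+\lambda S_n).
\end{equation}
In particular $\E T_n=\int S_n\le\int u_n\le1/\eps$, and $\bar q_n=d\lambda\int S_n$.

\emph{The limit.} We use the usual branching argument for propagation of chaos, see for instance \cite{graham}. Start a cluster at $\{v\}$ at time $0$. Whenever an arriving job has a server in the cluster, add all its servers. The event $\{\sigma_v>t\}$ is determined by these jobs and by the ticks of the servers in the cluster. The size of the cluster is dominated by a branching process in which each individual produces $d-1$ new ones at rate $d\lambda$. So the clusters of servers $1,\dots,d$ can be coupled, up to time $t$, with $d$ independent copies, with probability $1-o(1)$. Thus $S_n(t)-u_n(t)^d\to0$.

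The functions $u_n$ are nonincreasing and $1$-Lipschitz. By \eqref{eq:finite}, every limit point solves \eqref{eq:volterra}. Two solutions $u,\tilde u$ satisfy $|u-\tilde u|(t)\le(d+1)\int_0^t|u-\tilde u|$, so they coincide by Gronwall's lemma. Hence $u_n\to u$ and $S_n\to u^d$.

Equation \eqref{eq:volterra} shows that $\int u\le1/\eps$. Its Laplace transform is
\begin{equation}\label{eq:laplace}
\hat u(s)=\frac1{\eps+s+\lambda s\,\widehat{u^d}(s)}.
\end{equation}
Letting $s\to0$ gives $\int u=1/\eps\ge\int u_n$. By Fatou's and Scheff\'e's lemmas, $u_n\to u$ in $L^1$. Since $S_n\le u_n$, it follows that $\int S_n\to\int u^d$.

\emph{The bounds.} Put $r=\lambda\int u^d$. As $u$ is nonincreasing, \eqref{eq:volterra} gives $t\,u(t)(\eps+\lambda u(t)^d)\le1$. Thus
\[
u(t)^d\le\min\big((\lambda t)^{-d/(d+1)},(\eps t)^{-d}\big).
\]
Splitting the integral at $t=\eps^{-(d+1)/d}$ gives $r\le(d+2)\eps^{-1/d}$.

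For $s=\eps/(1+r)$, \eqref{eq:laplace} gives $\hat u(s)\ge1/(2\eps)$. Jensen's inequality for the density $se^{-st}$ then gives
\[
r\ge\lambda\,\widehat{u^d}(s)\ge\lambda s^{d-1}\hat u(s)^d\ge\frac\lambda{2^d\eps(1+r)^{d-1}}.
\]
Hence $1+r\ge\frac12(\lambda/\eps)^{1/d}$. Both bounds follow from $\bar q^{\,\mathrm{LCFS}}=dr$.
\end{proof}

\section{Comparison of the service disciplines}\label{sec:compare}

Table~\ref{tab:summary} collects the results. As $\eps\to0$, the ratio of FCFS to RES tends to $d\ln d/(d-1)$. This is about $1.39$ for $d=2$ and $1.65$ for $d=3$, and it grows like $\ln d$. The ratio of LCFS to FCFS tends to infinity. By Little's law the same ratios hold for mean response times.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Scheduler & Mean queue length & Reference\\\hline
Any size-blind scheduler & $\ge\log_d(1/\eps)-3$ & Proposition~\ref{pr:lower}\\
RES (local) & $\log_d(1/\eps)+O(\ln\ln(1/\eps))$ & Theorem~\ref{th:main}\\\hline
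Any monotone scheduler & $\ge\frac d{d-1}\ln(1/\eps)-O(\ln\ln(1/\eps))$ & Theorem~\ref{th:mono}\\
FCFS & $\frac d{d-1}\ln(1/\eps)+O(1)$ & \cite{gardner}\\\hline
Preemptive LCFS & of order $\eps^{-1/d}$ & Theorem~\ref{th:lcfs}\\\hline
\end{tabular}
\caption{Mean queue length for fixed $d\ge2$ and i.i.d.\ exponential replicas, as $n\to\infty$ and then $\eps\to0$.}
\label{tab:summary}
\end{table}

The approximations of \cite{gvh} were least accurate for LCFS. For the mean field approximation, Theorem~\ref{th:lcfs} shows that the error is an unbounded factor. By \cite[Theorem 1]{gvh}, its fixed point, with mean $\bar q$, gives queue length $k$ the probability
\[
\eps\prod_{i=1}^k\frac{d\lambda}{1+\lambda i(d-1)/\bar q}.
\]
For $\lambda\ge0.9$ and $k=\lfloor\bar q/2\rfloor$, each factor in the product is at least $6/5$. Since the probability is at most one, $\bar q=O(\ln(1/\eps))$, whereas the true LCFS mean is polynomial in $1/\eps$.

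\section{Conclusions and future work}\label{sec:concl}

For large, heavily loaded redundancy-$d$ systems with i.i.d.\ exponential replicas, a server that sees only its own queue can match the best centralized size-blind scheduler to first order. To do so it must give up monotonicity. Within the monotone class FCFS is optimal to first order, while preemptive LCFS has polynomially long queues.

Theorem~\ref{th:main} is an asymptotic result. The parameters of RES were chosen for the proof, and we do not claim that they improve on FCFS at moderate loads. It would be useful to know the smallest load at which some local discipline does. Two further questions remain open. The first is whether FCFS is exactly optimal among monotone local disciplines at every load. The second is whether a local discipline can come within an additive constant of $\log_d(1/\eps)$.

\end{document}
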